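# Estimating the Shape of a Monotone Frontier under Arbitrary Independent Light-Tailed Errors: Free Adaptation Holds Exactly with Three or More Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a bounded monotone production frontier with $p$ inputs when the law of the inefficiency is unknown. The inputs have a Lipschitz log-density on the unit cube. The inefficiency is additive, independent of the inputs and has a bounded exponential moment. Its law is otherwise arbitrary: it needs no density, no shape constraint and no domain of attraction. The loss is the $L^1$ distance up to an additive constant, which the model does not identify. For $p\ge3$, we characterize up to constant factors, for every such law, the minimax risk of a statistician who knows the law. We then construct a single estimator which attains this risk, within a constant factor, for all laws at once. It combines kernel smoothing of the outputs with tests between convex hypotheses, and is not computationally practical. For $p=1$ and $p=2$ no such estimator exists: for some laws depending on the sample size $n$, ignorance of the law costs a power of $n$.

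*Key words:* Adaptation; Inefficiency distribution; Isotonic regression; Kernel smoothing; Minimax risk; Monotone frontier.

## 1 Introduction

Consider $n$ independent firms, each using inputs $X_i\in[0,1]^p$ to produce an output, possibly on a logarithmic scale,

$$Y_i=\varphi(X_i)-U_i. \tag{1.1}$$

The frontier $\varphi$ is nondecreasing in each input, and $U_i$ is independent of $X_i$ with law $G$. When $U_i\geq0$, it measures inefficiency. It may also contain noise or gross errors of either sign.

How well $\varphi$ can be estimated, and by which method, depends strongly on $G$. For data uniform below the frontier, the free disposal hull (FDH) has the optimal $L^1$ rate $n^{-1/(p+1)}$ (Korostelev, Simar and Tsybakov 1995). If the density vanishes like a power $\beta$ of the distance to the frontier, its rate becomes $n^{-1/(p+1+\beta)}$ (Daouia, Florens and Simar 2010). For $\beta>1$ this is slower than the rate $n^{-1/(p+2)}$ at which local averages recover the shape of $\varphi$. With outliers, the FDH is inconsistent.

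The quantile frontiers of Aragon, Daouia and Thomas-Agnan (2005) offer a range of methods between these extremes, indexed by an order $\alpha$. Daouia, Gardes and Girard (2009) obtain the limit laws of a version smoothed in the output direction, for central, intermediate and extreme orders. Their results on the full frontier assume regular variation, and their Remarks 3 and 5 show that tuning the order and the bandwidth needs further knowledge of the tail. This raises a question that goes beyond any one family of estimators. *How much is knowledge of the inefficiency distribution worth?*

Earlier answers restrict that distribution. Härdle, Park and Tsybakov (1995) find optimal rates for boundaries with a power-type decay, and Jirak, Meister and Reiß (2014) adapt to an unknown power. The $\rho$-estimators of Baraud, Birgé and Sart (2017) are optimal up to logarithms over prescribed families of error densities. Young, Shah and Samworth (2026) adapt local polynomial regression to non-Gaussian errors. For finite-dimensional parameters, adaptation goes back to Stone (1975), and irregular laws are treated by Kao, Xu and Zhang (2024) and Compton and Schramm (2026). For a location parameter, Compton and Valiant (2025) show that adaptation is possible up to logarithms for centred mixtures of symmetric log-concave laws, but impossible already for symmetric unimodal laws. To our knowledge, no published result matches the known-law risk over a class restricted only by a tail bound.

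We answer the question for model (1.1), under the three assumptions of Subsection 2.1 and for the $L^1$ loss up to an additive constant.

i) We define a rate $r_n(G)$ through a local testing problem. Proposition 1 shows that it bounds the minimax risk from below, even when $G$ is known.

ii) For $p\geq3$, Theorem 1 gives one estimator with risk at most $Cr_n(G)$ for every $G$. There is no logarithmic loss, and $C$ does not depend on $G$.

iii) Corollary 1 restores the additive constant when $p\ge3$. The average-practice frontier $\varphi-\mathbb EU$ is estimable at the same rate, and estimating $\varphi$ itself reduces to estimating the number $\int\varphi$.

iv) For $p\le2$, Theorem 2 shows that every estimator loses a power of $n$ for some $G$ depending on $n$.

Subsection 2.1 states the assumptions and defines $r_n(G)$, Subsection 2.2 evaluates it in examples, and Subsection 2.3 contains the theorems. Their proofs are in the Appendix.

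## 2 Main results

### 2.1 Assumptions

Fix $A\geq2$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(p,A)$, whose values may change. Let $\mathcal M_s$ be the set of Borel functions $[0,1]^p\to[0,s]$ that are nondecreasing in each coordinate.

**Assumption 1.** *The frontier $\varphi$ belongs to $\mathcal M_1$.*

**Assumption 2.** *The inputs have a positive density $g$ on $[0,1]^p$ with $|\log g(x)-\log g(x')|\le A\|x-x'\|_\infty$.*

**Assumption 3.** *The error is independent of the inputs, and its law belongs to $\mathcal G=\{G:\int e^{|u|/A}\,dG(u)\le2\}$.*

The frontier may be discontinuous, and $g$ is unknown. The class $\mathcal G$ contains every law on $[0,1]$, including discrete and singular ones. In particular, it is not totally bounded in Hellinger distance.

Adding one constant to both $\varphi$ and $U$ leaves the data unchanged. We therefore use the seminorm $\|f\|_*=\inf_{t\in\mathbb R}\|f-t\|_1$, where $\|\cdot\|_1$ refers to Lebesgue measure on the cube. The frontier up to a constant, which we call its shape, determines all differences in efficiency between firms. Our benchmark is

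$$R_n(G,g)=\inf_T\sup_{\varphi\in\mathcal M_1}\mathbb E\|T-\varphi\|_*,$$

where the estimator $T$ may be randomized and may use $G$ and $g$.

To describe this risk, let $V_1,\dots,V_m$ be uniform on the cube, let $U_1,\dots,U_m$ have law $G$, and let $f$ be a jointly measurable random function, all independent. Write $P_m(G,f)$ for the law of $(V_i,f(V_i)-U_i)_{i\le m}$. With TV denoting total variation distance, put

$$D_m(G,G';s,d)=\inf \mathrm{TV}\big(P_m(G,f),\,P_m(G',d+f')\big),$$

the infimum being over random elements $f,f'$ of $\mathcal M_s$. This quantity is nondecreasing in $m$ and nonincreasing in $s$. Define

$$m(G,d)=\min\{m\ge1: D_m(G,G;d/2,d)\ge1/2\},\qquad r_n(G)=\sup_{d>0}\,\min\Big\{d,\Big(\frac{m(G,d)}n\Big)^{1/p}\Big\}. \tag{2.1}$$

Thus $m(G,d)$ is the number of firms needed to distinguish a frontier with values in $[0,d/2]$ from one with values in $[d,3d/2]$. Comparing $\bar Y+\mathbb EU$ with $3d/4$ and using Chebyshev's inequality gives the first of the bounds

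$$m(G,d)\le1+Cd^{-2},\qquad n^{-1/p}\le r_n(G)\le Cn^{-1/(p+2)}. \tag{2.2}$$

The others follow from it and from $m(G,d)\ge 1$.

### 2.2 Examples

Here $G\in\mathcal G$ is fixed and constants may depend on it. By (2.2), only small values of $d$ matter. Lower bounds on $m(G,d)$ are obtained with $f=f'=0$.

**Example 1.** Let $U\ge0$. An output above $d/2$ excludes the first hypothesis, so $m(G,d)\le\lceil1/G([0,d/2))\rceil$. If $G([0,t])\geq ct^{\beta+1}$ near zero, with $\beta>-1$, then $r_n(G)\le Cn^{-1/(p+1+\min(\beta,1))}$. This is the better of the FDH and averaging rates.

**Example 2.** Let $G$ have a density of bounded variation with a jump at some $u_0$. Counting the outputs in $-u_0+(d/2,d)$ gives $m(G,d)\le C/d$. A shift by $d$ moves $G$ by at most $Cd$ in total variation, so $r_n(G)\asymp n^{-1/(p+1)}$. This covers exponential and half-normal inefficiencies, even when they are mixed with a fixed proportion of smoothly distributed gross errors.

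**Example 3.** Let $G$ have an atom at $u_0$, as when a positive fraction of firms is fully efficient. Counting the outputs in $-u_0+[0,d/2]$ shows that $m(G,d)$ is bounded. Hence $r_n(G)\asymp n^{-1/p}$.

**Example 4.** If $U$ contains an independent nondegenerate Gaussian term, as in stochastic frontier models, then $m(G,d)\ge c/d^2$ and $r_n(G)\asymp n^{-1/(p+2)}$.

### 2.3 Risk bounds

#### 2.3.1 Estimation when the error law is known.

**Proposition 1.** *Under Assumptions 1–3, $R_n(G,g)\ge c\,r_n(G)$ for all $p\geq1$ and $n\ge1$.*

#### 2.3.2 Estimation when the error law is unknown and $p\ge3$.

**Theorem 1.** *Let $p\geq3$. For each $n$ there is an estimator $\hat\varphi_n$ with values in $\mathcal M_1$, depending only on the sample and on $(p,A)$, such that for all $g$ and $G$ satisfying Assumptions 2 and 3,*

$$c\,r_n(G)\ \le\ R_n(G,g)\ \le\ \sup_{\varphi\in\mathcal M_1}\mathbb E\|\hat\varphi_n-\varphi\|_*\ \le\ C\,r_n(G).$$

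For each $G$, the maximal risk of $\hat\varphi_n$ is thus within a constant factor of that of any competitor. This includes a smoothed quantile frontier whose order, kernel and bandwidth are chosen with full knowledge of $G$. Since the constants are uniform, $G$ may depend on $n$, so vanishing noise and vanishing contamination are covered.

**Remark 1.** In Daouia et al. (2009), a small bandwidth in the output direction leaves the limit laws of sample quantile frontiers unchanged. Our Lemma 1 is an analogue for the testing problem (2.1): smoothing with bandwidth $n^{-1/2}$ is harmless for every $G$, because a random monotone frontier can imitate it. Lemma 2 then avoids estimating $G$. It shows that a wrong error law may imitate the true one at one shift, but not at two distant shifts.

**Remark 2.** The estimator is defined by a finite but very large family of tests. Theorem 1 concerns statistical possibility, and we claim no efficient algorithm.

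#### 2.3.3 Estimation of the level of the frontier.

**Corollary 1.** *Let $p\ge3$ and let Assumptions 1–3 hold.*

*(i) There is an estimator $\tilde\varphi_n$, depending on neither $G$ nor $g$, with $\mathbb E\|\tilde\varphi_n-(\varphi-\mathbb EU)\|_1\le Cr_n(G)$. In particular, when $G$ is known, the ordinary $L^1$ minimax risk for $\varphi$ is of order $r_n(G)$.*

*(ii) For any estimator $\hat\mu$ of $\int\varphi$,*

$$\mathbb E\Big\|\hat\varphi_n-\int\hat\varphi_n+\hat\mu-\varphi\Big\|_1\le Cr_n(G)+\mathbb E\Big|\hat\mu-\int\varphi\Big|.$$

Part (i) gives free adaptation in multivariate isotonic regression with centred errors. By part (ii) with $\hat\mu=\int T$ and Proposition 1, any estimator $T$ can have its shape replaced by that of $\hat\varphi_n$, at the cost of at most a constant factor in maximal $L^1$ risk for each $G$. Shape and level are also estimated separately by Keshvari and Kuosmanen (2013), who use least squares for the shape.

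**Remark 3.** The level needs an extra assumption even if the support of $G$ starts at zero. The pairs $(\varphi,G)=(0,\delta_0)$ and $(1/2,\ n^{-2}\delta_0+(1-n^{-2})\delta_{1/2})$ give samples within $1/n$ in total variation.

#### 2.3.4 Estimation when the error law is unknown and $p\le2$.

**Theorem 2.** *Let $p\in\{1,2\}$ and $g\equiv1$. For all large $n$ there is a finite family $\mathcal G_n$ of laws on $[0,1]$ such that*

$$\max_{G\in\mathcal G_n}R_n(G,1)\le Cn^{-\frac1{p+2}-\frac1{200}}\log n,\qquad \inf_T\max_{G\in\mathcal G_n}\sup_{\varphi\in\mathcal M_1}\mathbb E\|T-\varphi\|_*\ge cn^{-\frac1{p+2}}.$$

The exponent $1/200$ is not optimized. The two theorems together give the following dichotomy.

**Corollary 2.** *With the supremum taken over all $(\varphi,G,g)$ satisfying Assumptions 1–3, the sequence*

$$\inf_T\ \sup_{\varphi,G,g}\ \frac{\mathbb E\|T-\varphi\|_*}{R_n(G,g)}$$

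*is bounded if and only if $p\ge3$.*

**Remark 4.** The threshold has a heuristic explanation. At the averaging rate, the frontier has $n^{p/(p+2)}$ effective parameters, one per cell. The closest pair of firms in a cell can resolve about $n^{(p+4)/(p(p+2))}$ features of $G$. The error law is the smaller unknown exactly when $p+4<p^2$.

## Appendix: proofs and lemmas

The *$k$-grid* partitions the cube into cells of side $1/k$, closed on the left and indexed by $z\in\{0,\dots,k-1\}^p$. Put $|z|=\sum_jz_j$. If $x\le x'$, then either the two points share a cell or $|z(x)|<|z(x')|$. We use three elementary facts.

First, let $\omega(Q)$ be the increment of $\varphi$ between the lowest and highest vertices of a cube $Q$. If $Q$ is cut into $k^p$ equal cubes $Q'$, telescoping along diagonals gives

$$\sum_{Q'}\omega(Q')\le pk^{p-1}\omega(Q). \tag{A.1}$$

Second, $e^{-A}\le g\le e^A$. An input conditioned to lie in a cell of side $\theta$, and rescaled to the unit cube, has density between $e^{-A\theta}$ and $e^{A\theta}$. By Pinsker's inequality,

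$$\mathrm{TV}(m\text{ such inputs},\ m\text{ uniform inputs})\le C\theta\sqrt m. \tag{A.2}$$

Third, let $f$ vanish on a set $E$ of measure at least $1/2$, and let $T_E$ be the mean of $T$ over $E$. Since $|T_E-t|\le2\|T-f-t\|_1$ for every $t$,

$$\|T-T_E-f\|_1\le3\|T-f\|_*. \tag{A.3}$$

**Proof of Proposition 1.** We use the method of Assouad (1983). Fix $d\le1/2$, and put $\rho=\min\{d,(m(G,d)/n)^{1/p}\}$ and $m=m(G,d)-1$. There are random $f_0,f_1\in\mathcal M_{d/2}$ with $\mathrm{TV}(P_m(G,f_0),P_m(G,d+f_1))<1/2$, trivially so if $m=0$. For a small constant $\delta$, choose an even $k$ with $\theta=1/k\in[\delta\rho/2,\delta\rho]$.

Group the cells with $z_1\geq k/2$ into at most $pk$ layers according to $|z|$. Select the $\ell=\lfloor1/(2d)\rfloor$ largest layers and call their cells active. There are at least $\ell k^{p-1}/(2p)$ active cells.

Set $\varphi=0$ on $E=\{x_1<1/2\}$. On any other cell $Q$, start from the value $2dj_Q$, where $j_Q$ counts the selected layers strictly below $Q$. On an active cell, add $b_Qd$ and a rescaled copy of $f_{b_Q}$, where $b_Q$ is a fair bit. All choices are independent across cells. Then $\varphi\in\mathcal M_1$.

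Let $Q$ be active. By Markov's inequality, it contains at most $m$ observations with probability at least $1-e^A\delta^p\geq1/2$. Condition on the indices of these observations. The other observations carry no information on $b_Q$. By (A.2) and (2.2), the laws of those in $Q$ under $b_Q=0$ and $b_Q=1$ are within $1/2+C\theta\sqrt m\le3/4$, for $\delta$ small. Hence every guess of $b_Q$ errs with probability at least $1/16$.

Given $T$, guess $b_Q=1$ when the mean of $T-T_E-2dj_Q$ over $Q$ exceeds $3d/4$. An error forces $\int_Q|T-T_E-\varphi|\ge\theta^pd/4$. By (A.3),

$$R_n(G,g)\ge c\,\ell k^{p-1}\theta^pd\ge c\rho.$$

Taking $d=1/2$ shows that $R_n(G,g)\geq cn^{-1/p}$. By (2.2), this also covers the terms $d>1/2$ in (2.1). $\square$

The proof of Theorem 1 rests on four lemmas. Put $h=n^{-1/2}$ and $G_h=G*N(0,h^2)$. For $s,\tau>0$, define the *random staircase* on the $k$-grid by

$$J(x)=J_0(x)+\zeta_{z(x)},\qquad J_0(x)=\frac{s\,(|z(x)|+1/2)}{pk}, \tag{A.4}$$

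where the $\zeta_z$ are independent $N(0,\tau^2)$ variables clipped to $[-s/(2pk),s/(2pk)]$. Then $J\in\mathcal M_s$. Each variable is altered by the clipping with probability at most $2\exp\{-s^2/(8p^2k^2\tau^2)\}$.

**Lemma 1.** *Let $p\ge3$ and $n\geq n_0(p)$. If $1\le m\le n^{2/(p+2)}$ and $s\ge(m/n)^{1/p}$, then for all $G$, $t\geq0$ and $d$,*

$$D_m(G,G;t+s,d)\le D_m(G_h,G_h;t,d)+1/20.$$

**Proof.** Use (A.4) with $\tau=h$ and $k=\lceil(100m^2)^{1/p}\rceil$. Two of the $V_i$ share a cell with probability at most $1/200$. Moreover,

$$\frac s{kh}\ge c\,n^{1/2}(nm)^{-1/p}\ge c\,n^{\frac12-\frac{p+4}{p(p+2)}}\ge c\,n^{1/30}.$$

For large $n$, clipping therefore affects an occupied cell with probability at most $1/200$. Consequently, for any random function $f$ independent of $J$, the law $P_m(G,f+J)$ is within $1/100$ of $P_m(G_h,f+J_0)$. The latter is the image of $P_m(G_h,f)$ under a map that does not depend on $f$. Apply this to $f$ and to $d+f'$, and use $\mathcal M_t+\mathcal M_s\subset\mathcal M_{t+s}$. $\square$

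**Lemma 2.** *For any laws $F,F'$ and any shifts $d_1,d_2$,*

$$D_m(F,F;2s,d_1-d_2)\le D_m(F,F';s,d_1)+D_m(F,F';s,d_2).$$

**Proof.** Take independent random $f_1,f_1',f_2,f_2'\in\mathcal M_s$, and let $\epsilon_j=\mathrm{TV}(P_m(F,f_j),P_m(F',d_j+f_j'))$. Adding to the outputs an independent random function, evaluated at the observed inputs, is a Markov kernel. It cannot increase total variation.

Add $d_2+f_2'$ to the first pair of laws and $d_1+f_1'$ to the second. Then

$$P_m(F,d_2+f_1+f_2')\quad\text{and}\quad P_m(F,d_1+f_2+f_1')$$

are within $\epsilon_1$ and $\epsilon_2$, respectively, of the same law $P_m(F',d_1+d_2+f_1'+f_2')$. Use the triangle inequality, subtract $d_2$ from the outputs, and take infima. $\square$

The next lemma uses the moment matching argument of Ghosal and van der Vaart (2001).

**Lemma 3.** *(i) If two probability laws on an interval of length $b$ have the same moments of order less than $L$, their convolutions with $N(0,\tau^2)$ are within $(b/\tau)^L/\sqrt{L!}$ in total variation.*

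*(ii) For large $n$, $\mathcal G$ has a partition into at most $e^H$ classes, with $H=C\sqrt n\log^3n$, such that any $G,G'$ in one class satisfy $\mathrm{TV}(G_h,G'_h)\le n^{-2}$ and have means within $1/n$.*

**Proof.** (i) The $L$th derivative of the standard normal density has $L^1$ norm at most $\sqrt{L!}$, by the Cauchy–Schwarz inequality for the $L$th Hermite polynomial. Apply Taylor's formula in $L^1$ to the translates of the density. The terms of order less than $L$ cancel.

(ii) Move the mass outside $[-4A\log n,4A\log n]$, which is at most $2n^{-4}$, to the origin. Cut this range into $O(\sqrt n\log n)$ intervals of length at most $h$, and let $L=\lceil C\log n\rceil$. By Carathéodory's theorem, we may replace the measure on each interval by one with at most $L+1$ atoms and the same moments of order less than $L$. Round all locations and weights to multiples of $n^{-5}$.

By (i), these steps change the density of $G_h$ by $O(n^{-4})$ in $L^1$. There are at most $\exp(C\sqrt n\log^3n)$ possible results. Classify $G$ by its result and by $\lfloor n\,\mathbb EU\rfloor$. $\square$

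We describe frontiers by adaptive dyadic partitions, in the manner of Birman and Solomjak (1967).

**Lemma 4.** *Let $p\geq2$ and let $k$ be a power of two. For each $s\in\{1,1/2,\dots,1/k\}$, one can assign to every $\varphi\in\mathcal M_1$ one of finitely many codes, with a length $\lambda_s(\varphi)$ depending only on the code, so that:*

*(i) the sum of $e^{-\lambda_s}$ over the distinct codes is at most one;*

*(ii) the code specifies a set of "resolved" cells $Q$ of the $k$-grid, and numbers $a_Q\in[0,1]$ with $a_Q\le\varphi\le a_Q+2s$ on the closure of $Q$;*

*(iii) if $\nu_s(\varphi)$ counts the other cells, then $\sum_ss\{\lambda_s(\varphi)+\nu_s(\varphi)\}\le Ck^{p-1}$.*

**Proof.** The label of a cube is the pair $(l,u)$ of values of $\lfloor\varphi/s\rfloor$ at its lowest and highest vertices. Label the unit cube. Whenever a labelled cube has side greater than $1/k$ and $u-l\ge2$, split it into $2^p$ children and label them. The code is the resulting labelled tree, and

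$$\lambda_s=2\log(1+1/s)+2^{p+1}\sum_{\text{split cubes}}\log(u-l+1).$$

Generate a tree at random by drawing the two entries of the root uniformly in $\{0,\dots,1/s\}$, and the entries of each child uniformly in the range $\{l,\dots,u\}$ of its parent. Each code then has probability $e^{-\lambda_s}$, which proves (i).

Call a cell resolved if it lies in a leaf with $u-l\le1$, and put $a_Q=ls$. This gives (ii).

Split cubes and unresolved cells satisfy $\omega>s$, and hence $u-l+1\le3\omega/s$. The sum of $s\log(3\omega/s)$ over dyadic $s<\omega$ is at most $C\omega$. By (A.1), the sum in (iii) is therefore at most $C+C\sum_{2^j\le k}2^{j(p-1)}\le Ck^{p-1}$. $\square$

**Proof of Theorem 1.** Only the last inequality remains to be shown. By (2.2), we may assume that $n$ exceeds a constant depending on $(p,A)$, and take $\hat\varphi_n=0$ otherwise.

*Step 1: the estimator.* Extend the sample to an infinite sequence for the analysis. Independently, draw $N$ from the Poisson law with mean $n/4$, and draw standard normal variables $\xi_i$. All tests below use the smoothed data $(X_i,Y_i+h\xi_i)_{i\le N}$. These have error law $G_h$, and their restrictions to disjoint cells are independent.

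Let $\mathcal P$ be the set of triples $(\varphi,G,g)$ satisfying the assumptions. For each power of two $k\le n$ and each $s\in\{1,1/2,\dots,1/k\}$, partition $\mathcal P$ into blocks according to the code of $\varphi$ in Lemma 4 and the class of $G$ in Lemma 3. Give a block $\mathcal B$ the weight $\lambda(\mathcal B)=\lambda_s(\varphi)+H$, so that $\sum_{\mathcal B}e^{-\lambda(\mathcal B)}\le1$ in each partition.

Call two blocks of one partition *separated* if there is a test that rejects exactly one of them and whose error probability, under every triple in either block, is at most

$$n^{-2}\exp\{-\lambda(\mathcal B)-\lambda(\mathcal B')\}.$$

Fix one such test for every separated pair. A triple *survives* if no test rejects a block containing it.

The partitions have a finite common refinement. Fix an ordering of its atoms and a representative of each. Output the frontier of the first surviving representative, or zero if there is none or if $N>n/2$. This rule is measurable and uses only the first half of the sample. Let $\hat\varphi_n$ be its average over $N$ and the $\xi_i$. Since $\mathcal M_1$ and the loss are convex, it suffices to bound the risk before averaging.

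By a union bound, with probability at least $1-C/n$, we have $N\le n/2$ and the true triple $(\varphi,G,g)$ survives. On that event the selected triple $(\varphi',G',g')$ also survives, so their blocks are separated in no partition. As the loss never exceeds one, it is enough to show that this deterministic property implies

$$\|\varphi'-\varphi\|_*\le Cr,\qquad r=r_n(G). \tag{A.5}$$

*Step 2: tests between blocks.* Put $m=\lfloor nr^p\rfloor\geq1$. By (2.1),

$$D_m(G,G;d/2,d)\ge1/2\quad\text{for all }d>r. \tag{A.6}$$

Choose a power of two $k$ with $\theta=1/k\in[C_0r,2C_0r)$, where $C_0^p=32e^A$. By (2.2), $1\le k\le n$. The number $N_Q$ of smoothed observations in a cell is Poisson with mean at least $8m$, so $\mathbb P(N_Q\ge m)\ge1/2$.

Fix $s$. Let $\mathcal B,\mathcal B'$ be the blocks of the two triples, and let $a_Q,a_Q'$ be the numbers given by their codes. We claim that there is a number $t_s$ with the following property. If $\mathcal S_s$ is the set of cells resolved by both codes and satisfying

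$$|a_Q'-a_Q-t_s|>10s,$$

then some test between $\mathcal B$ and $\mathcal B'$ has all error probabilities at most

$$\exp\{-c\,|\mathcal S_s|\max(1,ms^2)\}. \tag{A.7}$$

Let $\delta\le1$ be a small constant, chosen in the second case below.

*Case $ms^2\ge\delta$.* Let $\mu,\mu'$ be the means of $G,G'$, and put $t_s=\mu'-\mu$. Recall that $s\geq1/n$. For an input in $Q\in\mathcal S_s$, the conditional mean output is within $2s$ of $a_Q+s-\mu$ throughout $\mathcal B$, and within $2s$ of $a'_Q+s-\mu'$ throughout $\mathcal B'$. These two centres are more than $10s$ apart.

Subtract their midpoint from the smoothed output, and change the sign if needed. The resulting variable $W$ has conditional mean at most $-3s$ under $\mathcal B$ and at least $3s$ under $\mathcal B'$. It also satisfies $\mathbb Ee^{c|W|}\le C$. For $\eta=c's$ with $c'$ small, we get under $\mathcal B$

$$\mathbb Ee^{\eta W}\le1-3\eta s+C\eta^2\le1-c's^2.$$

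Sum $W$ over all observations in the cells of $\mathcal S_s$. By the exponential formula for Poisson sums, the result is nonnegative with probability at most $\exp(-8c'ms^2|\mathcal S_s|)$. The argument under $\mathcal B'$ is symmetric, so the sign of the sum gives (A.7).

*Case $ms^2<\delta$.* Since $s\ge\theta\ge(m/n)^{1/p}$, we have $m\le n^{2/(p+2)}$, and Lemma 1 applies. Consider

$$\mathcal A=\{d\in\mathbb R:\ D_m(G_h,G'_h;2s,d)<1/5\}.$$

If two elements of $\mathcal A$ differed by $d\ge10s$, Lemmas 1 and 2 would give

$$D_m(G,G;d/2,d)\le D_m(G,G;5s,d)\le D_m(G_h,G_h;4s,d)+\tfrac1{20}<\tfrac25+\tfrac1{20},$$

contrary to (A.6). Take any $t_s\in\mathcal A$, or $t_s=0$ if $\mathcal A$ is empty. For $Q\in\mathcal S_s$ we then have $a_Q'-a_Q\notin\mathcal A$. As $f$ ranges over the random elements of $\mathcal M_{2s}$, the sets

$$\{P_m(G_h,a_Q+f)\}\quad\text{and}\quad\{P_m(G'_h,a'_Q+f)\}$$

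are thus at distance at least $1/5$. They are convex and dominated by Lebesgue measure.

We use the minimax theorem for tests (Kraft 1955; Le Cam 1986, Section 16.4). For two convex sets of probability laws dominated by a $\sigma$-finite measure, it states that

$$\sup_{0\le\psi\le1}\ \inf_{P,P'}\ \int\psi\,d(P'-P)=\inf_{P,P'}\mathrm{TV}(P,P').$$

After subtracting a constant, it provides a function $\psi_Q$ with $|\psi_Q|\le1$, whose mean is at most $-1/12$ on the first set and at least $1/12$ on the second.

If $N_Q\geq m$, let $W_Q$ be the value of $\psi_Q$ at the first $m$ observations in $Q$, with inputs rescaled. Otherwise put $W_Q=0$. Under any triple in either block, and given $N_Q\ge m$, the law of these observations is within $C\theta\sqrt m+mn^{-2}$ of the corresponding set, by (A.2) and Lemmas 3 and 4. Since $\theta\sqrt m<\sqrt\delta$, this is at most $1/24$ for $\delta$ small and $n$ large.

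The $W_Q$ are therefore independent and bounded, with means at most $-1/48$ under $\mathcal B$ and at least $1/48$ under $\mathcal B'$. Hoeffding's inequality for their sum proves (A.7).

*Step 3: summing over scales.* The blocks are not separated, so (A.7) yields

$$|\mathcal S_s|\le C\Big\{\lambda_s(\varphi)+\lambda_s(\varphi')+\frac H{\max(1,ms^2)}\Big\}. \tag{A.8}$$

Let $\Delta=\varphi'-\varphi$. We have $|\Delta-t_s|\le12s$ outside a set of measure at most

$$v_s=\theta^p\{|\mathcal S_s|+\nu_s(\varphi)+\nu_s(\varphi')\}.$$

Let $t$ be a median of $\Delta$ under Lebesgue measure. If $v_s<1/2$, then $|t-t_s|\le12s$. Whatever the value of $v_s$, the set $\{|\Delta-t|>24s\}$ thus has measure at most $2v_s$. Since $|\Delta-t|\le2$,

$$|\Delta-t|\le24\theta+\sum_s24s\,\mathbf 1\{|\Delta-t|>24s\}.$$

Integrate, and use (A.8), Lemma 4(iii) and $\sum_ss/\max(1,ms^2)\le Cm^{-1/2}$. This gives

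$$\|\Delta-t\|_1\le C\theta+C\theta^pHm^{-1/2}\le Cr\,\big(1+r^{p/2-1}\log^3n\big).$$

The last factor is bounded by (2.2), because $p\geq3$. This proves (A.5). $\square$

**Proof of Corollary 1.** (i) Let $\tilde\varphi_n$ be $\hat\varphi_n$ plus the average of $Y_i-\hat\varphi_n(X_i)$ over $i>n/2$. Condition on the first half of the sample, and let $t$ minimize $\|\hat\varphi_n-\varphi-t\|_1$. The added average has mean within $e^A\|\hat\varphi_n-\varphi\|_*$ of $-t-\mathbb EU$. Its standard deviation is at most $Cn^{-1/2}\le Cr_n(G)$. Apply Theorem 1. The lower bound for known $G$ follows from $\|\cdot\|_1\geq\|\cdot\|_*$.

(ii) Use $\|f-\int f\|_1\le2\|f\|_*$ with $f=\hat\varphi_n-\varphi$. $\square$

**Proof of Theorem 2.** *Step 1: the laws.* Put

$$q=n^{1/100},\quad M=\lceil n^{1/(p+2)}\rceil,\quad \Theta=\frac1M,\quad w=q^3n^{-\frac{p+4}{p(p+2)}},\quad L=200,\quad M'=\Big\lfloor\frac{\Theta}{8(L+1)w}\Big\rfloor.$$

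Note that $M'$ grows like a power of $n$ and that $n^2(\Theta w)^p\asymp q^{3p}$.

Let $K,I,\varepsilon$ be independent, with $\mathbb P(K=j)=(2/M)\sin^2(\pi j/M)$ for $1\le j<M$, with $I$ uniform on $\{0,\dots,M'-1\}$, and with $\varepsilon$ a fair bit, called the *type*. Let $\sigma$ be a binary matrix indexed by the values of $(K,I)$. Given $(K,I,\varepsilon)$, let $B$ be binomial$(L,1/2)$ conditioned to have parity $\sigma(K,I)$. Define $G_\sigma$ as the law of

$$U=\Theta K+\varepsilon\big[\Theta/4+w\{(L+1)I+B\}\big].$$

The square bracket lies in $[\Theta/4,3\Theta/8]$, so $U\in[0,1]$.

Call $\sigma$ *good* if any two distinct rows agree in at most $3M'/5$ positions. By Hoeffding's inequality, a uniformly random matrix is good with probability at least $1-M^2e^{-M'/50}\to1$. Let $\mathcal G_n=\{G_\sigma:\sigma\text{ good}\}$.

*Step 2: estimation when $\sigma$ is known.* Use a Poisson number of observations with mean $n/2$, and output zero if that number exceeds $n$. Let $t,\theta,\varrho$ be the largest powers of two not exceeding $\Theta q^{-1/2}$, $\Theta/q$ and $w\theta/(2\Theta)$, respectively. We call the cubes of the corresponding nested grids coarse cells, cells and microcells.

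A cell is *flat* if $\omega(Q)\le\Theta/20$. By (A.1), the other cells have total measure at most $20p\theta/\Theta\le C/q$. Also by (A.1), at most one tenth of the microcells of a flat cell have $\omega\ge w/2$.

For observations $i,j$ in a flat cell, $Y_i-Y_j$ modulo $\Theta$ lies in $[\Theta/5,17\Theta/40]$ if and only if $(\varepsilon_i,\varepsilon_j)=(0,1)$. In all cases, $K_j-K_i$ is the integer nearest to $(Y_i-Y_j)/\Theta$.

Call a microcell *useful* if it contains exactly two observations $i,j$, of types $0$ and $1$ respectively. In a flat cell this can be recognized from the data. Decode $(L+1)I_j+B_j$ as the integer nearest to

$$\{((Y_i-Y_j)\bmod\Theta)-\Theta/4\}/w.$$

This recovers $(I_j,B_j)$ whenever the microcell has $\omega<w/2$.

Fix a type $0$ observation $i_0$ from a useful microcell of the cell. For each candidate $\kappa\in\{1,\dots,M-1\}$, define its score as the proportion of useful microcells in the cell whose decoded $B_j$ has parity $\sigma(\kappa+K_j-K_{i_0},I_j)$, with $I_j$ also decoded. An index out of range counts as a failure. Put $T_Q=Y_{i_0}+\Theta\hat\kappa$, where $\hat\kappa$ maximizes the score. Apply the same recipe in every cell, with $T_Q=0$ if it cannot be carried out.

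Since $n\varrho^p\to0$, the number of useful microcells in a cell is binomial with mean of order

$$(\theta/\varrho)^p(n\varrho^p)^2\asymp n^2(\Theta w/q^2)^p\asymp q^p.$$

Given their number, they form a uniformly random subset of the microcells, and their marks $(K_j,I_j)$ are i.i.d. We apply Chernoff's bound to this number, and Hoeffding's inequalities for sampling with and without replacement. With probability $1-O(1/n)$, every flat cell has the following properties:

- It contains at least $cq^p$ useful microcells, and at most one eighth of these have $\omega\geq w/2$.
- For every integer $v$ with $0<|v|<M$, at most two thirds of them satisfy $\sigma(K_j+v,I_j)=\sigma(K_j,I_j)$.

The candidate $K_{i_0}$ then scores at least $7/8$, and any other scores at most $2/3+1/8<7/8$. Hence $T_Q=\varphi(X_{i_0})$ in every flat cell.

To control the other cells, put $e_n=(nt^p)^{-1/2}\log n\le C\Theta q^{p/4}\log n$. For each coarse cell $Q'$, form the interval of radius $e_n$ centred at its mean output plus $\mathbb EU$. By Hoeffding's inequality, with probability $1-O(1/n)$ each such interval meets $[\inf_{Q'}\varphi,\sup_{Q'}\varphi]$.

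Project $T_Q$ onto the interval of its coarse cell $Q'$, and then onto $[0,1]$. The error is now at most $\omega(Q')$ on flat cells, and at most $\omega(Q')+2e_n$ elsewhere. By (A.1), and since $p\le2$,

$$R_n(G_\sigma,1)\le pt+Ce_n/q+C/n\le C\Theta q^{-1/2}\log n.$$

This is the first assertion.

*Step 3: the lower bound when $\sigma$ is unknown.* Let $k=\lfloor M/(4p)\rfloor$. Let $J$ be the random staircase (A.4) with $s=1/2$ and $\tau=wq$, built on a $k'$-grid, where $k'$ is a multiple of $k$ and $1/k'\asymp wq^2$. With $z=z(x)$ referring to the $k$-grid, set

$$\varphi(x)=\Theta(2|z|+b_z)+J(x).$$

Here $b_z=0$ if $z_1<k/2$, and the other $b_z$ are independent fair bits. Then $\varphi\in\mathcal M_1$. Draw $\sigma$ independently and uniformly among the good matrices.

We have $|J-J_0|\le1/k'=o(\Theta)$. Subtract the known function $2\Theta|z|+J_0$ from an estimator and apply (A.3) with $f=\Theta b_{z(\cdot)}$. As in Proposition 1, thresholding the cell means gives guesses of the bits, and each wrong guess costs at least $\Theta k^{-p}/2$. The second assertion therefore follows from this claim: for each free bit $b_z$, with all other bits fixed, the two mixture laws of the sample are within $1-c$ in total variation.

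We make three changes, each altering these laws by $o(1)$. First, let $\sigma$ be uniform among all matrices. Second, remove the clipping in $J$, which occurs somewhere with probability at most $2k'^pe^{-cq^2}$.

For the third change, call an observation *crowded* if it shares its cell of the $k'$-grid with another one. Condition on $\sigma$ and on all $(X_i,K_i,I_i,\varepsilon_i)$. A type $1$ observation that is not crowded involves $B_i$ only through $\zeta-wB_i$, where the Gaussian variable $\zeta$ appears in no other observation. The binomial laws conditioned on even and on odd parity have the same moments of order less than $L$, because $\sum_j(-1)^j\binom Ljj^a=0$ for $a<L$. By Lemma 3(i), replacing $B_i$ by an unconditioned binomial changes the law of that observation by at most $Cq^{-L}=Cn^{-2}$. We do this for all such observations.

After these changes, the sample can be generated, by a kernel depending on neither the bits nor $\sigma$, from

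$$O=(X_i,\varepsilon_i,I_i,K_i')_{i\le n},\qquad \Pi=\big(\sigma(K_i,I_i)\big)_{i\text{ crowded}},\qquad\text{where } K_i'=K_i-b_{z(X_i)}.$$

The Hellinger affinity between the laws of $K$ and $K-1$ is

$$\frac2M\sum_{j=0}^{M-1}\sin\frac{\pi j}M\,\sin\frac{\pi(j+1)}M=\cos\frac\pi M.$$

The two laws of $O$ thus have affinity $\{1-k^{-p}(1-\cos(\pi/M))\}^n\geq c$. Their total variation distance is bounded away from one.

Given $O$ and the bits, $\Pi$ assigns an independent fair bit to each group of crowded observations having the same $(K_i,I_i)$. These groups are the same for both values of $b_z$, unless there are crowded observations $i$ inside cell $z$ and $j$ outside it with $I_i=I_j$ and $|K_i'-K_j'|\le1$.

Such $i$ and $j$ lie in different cells of the $k'$-grid, so each needs its own companion. Using $MM'\asymp1/w$, a union bound shows that this event has probability at most

$$n^2k^{-p}\,(nk'^{-p})^2\,\frac6{MM'}\ \le\ C\,q^{10p+3}\,n^{\frac{p^2-p-4}{p(p+2)}}.$$

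The right side is $Cn^{0.13-4/3}$ for $p=1$ and $Cn^{0.23-1/4}$ for $p=2$, and both tend to zero. Adjoining $\Pi$ to $O$ therefore increases the total variation distance by $o(1)$. This proves the claim and the theorem. $\square$
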